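\documentclass{article}
\usepackage[vmargin=30mm,hmargin=30mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\CNF}{CNF}
\DeclareMathOperator{\defi}{def}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\sgn}{sgn}

\title{Cutting planes and Mal'tsev CSP: a threshold at eight elements}
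\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaysin proved that unsatisfiable instances of Mal'tsev constraint satisfaction problems (CSPs) have polynomial-size extended Frege refutations. Linear equations over a finite field, the basic example of a Mal'tsev CSP, can be refuted in quasi-polynomial length already in the cutting planes system. We determine the domain size up to which this remains true for all tractable CSPs, in the standard encoding with one atom for each variable and value.

If a template has at most seven elements and a weak near-unanimity polymorphism, then its unsatisfiable instances of size $N$ have cutting planes refutations of length $N^{O(\log N)}$. On eight elements there is a Mal'tsev template with instances that require length $2^{\Omega(N)}$, which is as bad as exhaustive search.

The lower bound allows arbitrary coefficients and semantic inferences, and it gives the bound $2^{\Omega(N/\log N)}$ for branch-and-bound with general disjunctions. The hard template consists of two cosets, and one exists over every finite group with a non-abelian Sylow $2$-subgroup.
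\end{abstract}

\section{Introduction}

For a finite relational structure $\cA$, called the template, $\CSP(\cA)$ is the problem of deciding whether a given structure $\cX$ maps homomorphically to $\cA$. By the theorem of Bulatov~\cite{Bul} and Zhuk~\cite{Zhuk20}, it is solvable in polynomial time if $\cA$ has a weak near-unanimity polymorphism, and it is NP-complete otherwise. We call templates of the first kind \emph{tractable}. A negative answer says that a certain formula $\CNF(\cX,\cA)$ is unsatisfiable, and one would like to know what kind of reasoning is needed to certify such answers.

Atserias and Ochremiak~\cite{AO} showed that resolution, bounded-depth Frege and sums of squares are efficient only for templates of bounded width. The obstacle is always a system of linear equations over a finite abelian group. Such systems belong to the class of Mal'tsev CSPs, which are solved by the algorithm of Bulatov and Dalmau~\cite{BD}. Gaysin~\cite{Gay} proved the soundness of this algorithm in the theory $V^1$, obtained polynomial-size extended Frege refutations for Mal'tsev CSPs, and raised the question of whether tractable CSPs can be handled by weaker means than those known.

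Cutting planes, the proof system of integer programming, is a natural candidate, because linear equations are not an exponential obstacle for it. Dadush and Tiwari~\cite{DT} found quasi-polynomial refutations of the Tseitin formulas, and Fleming et al.~\cite{FGI} extended them to all linear systems over a finite field. Exponential lower bounds are known for clique--colouring formulas~\cite{BPR,Pud}, for random formulas of logarithmic width~\cite{FPPR,HP} and for formulas composed with large gadgets~\cite{GGKS}. Gl\"aser and Pfetsch~\cite{GP} carried bounds of this kind over to branch-and-bound. To our knowledge, no exponential lower bound was known for any tractable template. There are, however, limitations of specific algorithms. Lichter and Pago~\cite{LP} showed that several affine relaxations fail on Mal'tsev CSPs. Zhuk~\cite{ZhukS} proved that the singleton version of the combined linear and affine relaxation solves all tractable CSPs on at most seven elements, and that it fails on cosets over the dihedral group of order eight, an example he attributes to Kompatscher.

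We show that the same threshold holds for the whole proof system. Our main result (Theorem~\ref{thm:lower}) is that over every finite group with a non-abelian Sylow $2$-subgroup, and in particular on eight elements, there is a Mal'tsev template for which $\CNF(\cX,\cA)$ requires cutting planes refutations of length $2^{\Omega(N)}$ on a family of instances of size $N$. This is optimal up to the constant in the exponent. In the other direction, we simulate Zhuk's algorithm and obtain refutations of length $N^{O(\log N)}$ for every tractable template on at most seven elements (Theorem~\ref{thm:upper}). As consequences, the hard instances require branch-and-bound trees of size $2^{\Omega(N/\log N)}$, and a finite $2$-group is abelian if and only if all of its coset templates have quasi-polynomial refutations.

Lower bounds for cutting planes usually divide the variables between two players, who must find a violated constraint. For a Mal'tsev instance this task is easy. The solution set of every subinstance is a union of rectangles with pairwise disjoint sides, so binary search finds a violated constraint with $O(\log N)$ equality tests. We therefore do not divide the variables. We use six group tuples, indexed by the pairs $x\ne y$ in $\F_3$, on which every linear form is a function of $x$ plus a function of $y$, while a homomorphism to $\{\pm1\}$ takes the value $y-x$. The players' inputs are then correlated in every coordinate, and the gadget has constant size, so the lifting theorem of~\cite{GGKS} does not apply. We keep its scheme of discarding a few inputs at each step of the proof, but we measure progress by dimensions of spaces of polynomials, using the degree count of Croot, Lev and Pach~\cite{CLP} and Ellenberg and Gijswijt~\cite{EG}.

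Section~\ref{sec:prelim} fixes the encoding, the proof systems and the singleton algorithm. Section~\ref{sec:lower} proves the lower bound. The instances are constructed in Section~\ref{sec:template}, refutations are turned into derivations of rectangles in Section~\ref{sec:rect}, and these derivations are analysed in Sections~\ref{sec:def} and~\ref{sec:removal}. Section~\ref{sec:upper} contains the upper bound and the two consequences.

\section{Preliminaries}\label{sec:prelim}

\subsection{Constraint satisfaction problems}

A \emph{template} $\cA$ is a finite set $A$ with finitely many relations. An \emph{instance} $\cX$ is a finite structure over the same vocabulary. We refer to its elements as \emph{variables} and to the tuples of its relations as \emph{constraints}. The \emph{size} $N$ of $\cX$ is the number of variables plus the number of constraints. Constants in asymptotic notation may depend on the template.

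A \emph{polymorphism} of $\cA$ is an operation on $A$ that preserves all its relations. An operation $w$ of arity at least two is a \emph{weak near-unanimity} operation if $w(y,x,\ldots,x)=w(x,y,x,\ldots,x)=\dots=w(x,\ldots,x,y)$. A template is \emph{Mal'tsev} if it has a polymorphism $\mu$ with $\mu(x,y,y)=\mu(y,y,x)=x$. Mal'tsev templates are tractable. A \emph{coset template} over a finite group $G$ has universe $G$, and its relations are cosets of subgroups of powers of $G$. It is Mal'tsev, with $\mu(x,y,z)=xy^{-1}z$.

\begin{df}[Standard encoding]
The formula $\CNF(\cX,\cA)$ has an atom $p_{v,a}$ for each variable $v$ and each $a\in A$. Its clauses are
\begin{itemize}
\item $\bigvee_{a}p_{v,a}$ for each $v$, and $\neg p_{v,a}\vee\neg p_{v,b}$ for each $v$ and $a\neq b$;
\item $\bigvee_j\neg p_{v_j,a_j}$ for each $(v_1,\ldots,v_r)\in R^{\cX}$ and each $(a_1,\ldots,a_r)\notin R^{\cA}$.
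\end{itemize}
\end{df}

This formula has bounded width and $O(N)$ clauses. We identify an assignment $h$ of values to variables with the $0/1$ vector in which $p_{v,a}=1$ exactly when $h(v)=a$.

\subsection{Cutting planes and branch-and-bound}

The lines of a \emph{cutting planes} derivation~\cite{CCT} are linear inequalities with integer coefficients. The axioms are the box inequalities $0\le p\le1$ and the clauses, each written as ``the sum of the literals is at least $1$''. One may take a non-negative integer combination of two lines, and one may pass from $k\ell\ge d$ to $\ell\ge\lceil d/k\rceil$ when $k$ is a positive integer and the form $\ell$ has integer coefficients. A \emph{refutation} ends with $0\ge1$, and its \emph{length} is the number of lines. Cutting planes simulates resolution, so every unsatisfiable instance has a refutation of length $2^{O(N)}$.

We prove the lower bound for a stronger system, a variant of semantic cutting planes~\cite{FHL}.

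\begin{df}[Semantic refutation]
An inequality in the atoms $p_{v,a}$ is \emph{local} to a constraint of $\cX$ if it holds for every assignment that satisfies this constraint. A \emph{semantic refutation} of $\cX$ is a sequence of linear inequalities with real coefficients that ends with $0\ge1$, in which each line is local to some constraint or follows from two earlier lines. Here ``follows'' means that every assignment satisfying the two earlier lines satisfies the new one.
\end{df}

Every cutting planes refutation of $\CNF(\cX,\cA)$ is a semantic refutation of $\cX$.

A \emph{branch-and-bound} refutation with general disjunctions, also known as a stabbing planes refutation~\cite{BFI}, is a binary tree. The two edges below an inner node are labelled $\ell\le b$ and $\ell\ge b+1$, for an integer form $\ell$ and an integer $b$. For each leaf, the axioms together with the labels above it must have no real solution. The \emph{size} is the number of leaves.

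\begin{thm}[{\cite[Theorem 1]{DT}}]\label{thm:recompile}
If a set of clauses in $\nu$ atoms has a branch-and-bound refutation of size $S$, then it has one of size $O(\nu S)$ in which all numbers have $\nu^{O(1)}$ bits.
\end{thm}

\subsection{The singleton algorithm}\label{sec:singl}

Give each variable $v$ a domain $D_v\subseteq A$, initially $A$, and regard it as an additional unary constraint. For a constraint $C$, let $T_C$ be the set of assignments to its variables that satisfy it, viewed as $0/1$ vectors. For a vector $\lambda=(\lambda_{v,a})$, write $\lambda|_C$ for the part indexed by the variables of $C$.

The test BLP+AIP~\cite{BGWZ} first asks for a real vector $\lambda$ such that each $\lambda|_C$ is a convex combination of $T_C$. Let $T'_C\subseteq T_C$ consist of the assignments that get positive weight in some such solution. The test then asks for an integer vector $\lambda$ such that each $\lambda|_C$ is a combination of $T'_C$ with integer weights of sum $1$. It rejects if either vector does not exist.

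The \emph{singleton algorithm} deletes $a$ from $D_v$ whenever BLP+AIP rejects after $D_v$ is temporarily replaced by $\{a\}$. It repeats this as long as possible and rejects if a domain becomes empty.

\begin{thm}[\cite{ZhukS}; see also {\cite[Theorem 2.1]{ZhukU}}]\label{thm:zhuk}
If $\cA$ has at most seven elements and a weak near-unanimity polymorphism, then the singleton algorithm rejects every unsatisfiable instance of $\CSP(\cA)$.
\end{thm}

When a variable is repeated in a constraint, our $T_C$ contains only the tuples that respect the repetition. This amounts to adding to $\cA$ the relations obtained by identifying coordinates, which does not change its polymorphisms.

\section{Hardness of Mal'tsev CSP for cutting planes}\label{sec:lower}

\subsection{The template and the instances}\label{sec:template}

The configuration of six tuples in the next proof is the one behind the relation PAULI of Brakensiek et al.~\cite[Remark 6.21]{BGJLW}, who used it to separate Mal'tsev embeddings from abelian ones.

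\begin{lem}[Six tuples]\label{lem:six}
Let $G$ be a finite group with a non-abelian Sylow $2$-subgroup. There are a number $k$, a subgroup $H\le G^k$, a homomorphism $\varphi\colon H\to\{\pm1\}$ and tuples $a_0,a_1,a_2,b_0,b_1,b_2\in H$ such that
\begin{enumerate}
\item $\varphi(a_i)=1$ and $\varphi(b_i)=-1$ for all $i$;
\item in each of the $k$ coordinates, the entries of $b_0,b_1,b_2$ are a permutation of those of $a_0,a_1,a_2$.
\end{enumerate}
If $|G|=8$, one can take $k=6$.
\end{lem}

\begin{proof}
Suppose first that $|G|=8$. Write the centre as $Z=\{\pm1\}$. Then $G/Z\cong\mathbb{Z}_2^2$, and elements from different non-trivial cosets of $Z$ have commutator $-1$. Take non-commuting $g_0,g_1$ and put $g_2=(g_0g_1)^{-1}$. Index six coordinates by the permutations $\sigma$ of $\{0,1,2\}$, and set
\begin{equation}\label{eq:six}
a_i(\sigma)=g_i,\qquad b_i(\sigma)=g_{\sigma(i)}.
\end{equation}
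The second condition holds. Let $H$ be generated by these tuples and $Z^6$, and let $Z_0\le Z^6$ consist of the tuples with an even number of entries $-1$.

Each of the six tuples takes each of its values an even number of times, so its square lies in $Z_0$. For $i\ne j$, the commutators $[a_i,a_j]$ and $[b_i,b_j]$ equal $-1$ in all six coordinates. For all $i,j$, the commutator $[a_i,b_j]$ equals $-1$ in the four coordinates with $\sigma(j)\ne i$. Hence $H/Z_0$ is an elementary abelian $2$-group.

Let $\zeta$ be the non-trivial element of $Z^6/Z_0$. We have $a_0a_1a_2=1$ and $(b_0b_1b_2)(\sigma)=\sgn\sigma$. There are three odd permutations, so $b_0b_1b_2=\zeta$ in $H/Z_0$. Modulo $Z^6$, the subgroups $\{1,a_0,a_1,a_2\}$ and $\{1,b_0,b_1,b_2\}$ have order four and meet trivially, because the $a_i$ are constant tuples and the $b_i$ are not. Thus $a_0,a_1,b_0,b_1,\zeta$ form a basis of $H/Z_0$. Let $\varphi$ send $a_0,a_1$ to $1$ and $b_0,b_1,\zeta$ to $-1$. Then $\varphi(a_2)=1$ and $\varphi(b_2)=-1$.

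In general, let $P$ be a smallest non-abelian $2$-group that is a quotient of a subgroup of $G$. Its quotient by a central subgroup of order two is abelian, so its commutator subgroup is central of order two. Let $F\le P^{P\times P}$ be generated by the two projections $u,v$. The commutator $[u,v]$ is central of order two, and so $u^2$ and $v^2$ are central. If $[u,v]=u^{2i}v^{2j}$, then evaluation at the pairs $(g,1)$ and $(1,g)$ gives $u^{2i}=v^{2j}=1$, a contradiction. Hence $F/\langle u^2,v^2\rangle$ is non-abelian of order eight. This group is a quotient of a subgroup $L$ of some power $G^t$. Lift $g_0,g_1,g_2$ to $L$, define the six tuples in $L^6\le G^{6t}$ by~\eqref{eq:six}, and pull $H$ and $\varphi$ back to $L^6$.
\end{proof}

\begin{df}[The template]
The template $\cA_G$ has universe $G$ and two relations of arity $9k$,
\[
R_c=\{(h_1,\ldots,h_9)\in H^9:\ \varphi(h_1)\cdots\varphi(h_9)=c\},\qquad c\in\{\pm1\}.
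\]
\end{df}

Both relations are cosets of the subgroup $R_1$, so $\cA_G$ is a coset template.

Fix $\varepsilon>0$ and an infinite family of $3$-regular graphs $\Gamma=(V,E)$ such that
\begin{equation}\label{eq:exp}
|\partial U|\ge\varepsilon|U|\quad\text{for all }U\subseteq V\text{ with }|U|\le|V|/2,
\end{equation}
where $\partial U$ is the set of edges with exactly one end in $U$; see~\cite{HLW}. Put $m=|E|$, and assume throughout that $m$ is large. Choose signs $c_v\in\{\pm1\}$, $v\in V$, with product $-1$.

\begin{df}[The instances]
The instance $\cX_\Gamma$ has a \emph{block} of $k$ variables for each pair $(e,s)\in E\times\{1,2,3\}$. For each vertex $v$ it has one constraint, which applies $R_{c_v}$ to the nine blocks $(e,s)$ with $e\ni v$.
\end{df}

The size of $\cX_\Gamma$ is $\Theta(m)$. Every block occurs in two constraints, so multiplying all the constraints gives $1=-1$. Hence $\cX_\Gamma$ is unsatisfiable.

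\subsection{From refutations to rectangles}\label{sec:rect}

We identify $\pm1$ with the non-zero elements of $\F_3$. For $x\ne y$ in $\F_3$, put
\[
h(x,y)=\begin{cases}a_x&\text{if }y=x+1,\\ b_x&\text{if }y=x-1,\end{cases}
\qquad\text{so that}\qquad \varphi(h(x,y))=y-x.
\]
A pair of vectors over $\F_3$ is \emph{admissible} if they differ in every coordinate. An admissible pair $x,y\in\F_3^{E\times\{1,2,3\}}$ defines an assignment $h(x,y)$ for $\cX_\Gamma$, which gives the block $(e,s)$ the value $h(x_{e,s},y_{e,s})$. This assignment satisfies the constraint at $v$ if and only if
\begin{equation}\label{eq:sat}
\prod_{e\ni v}\prod_{s=1}^3(y_{e,s}-x_{e,s})=c_v.
\end{equation}

\begin{lem}[Splitting an inequality]\label{lem:split}
For every linear inequality in the atoms of $\CNF(\cX_\Gamma,\cA_G)$ there are real functions $\alpha,\beta$ such that, for admissible $(x,y)$, the assignment $h(x,y)$ falsifies the inequality if and only if $\alpha(x)>\beta(y)$.
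\end{lem}

\begin{proof}
The contribution of one block to the linear form is a function $f\colon G^k\to\R$ that is a sum of functions of single coordinates. By Lemma~\ref{lem:six}, $\sum_if(a_i)=\sum_if(b_i)$. The pairs $x\ne y$ in $\F_3\times\F_3$ are the edges of a bipartite $6$-cycle, whose two perfect matchings are $y=x+1$ and $y=x-1$. Choose $f',f''\colon\F_3\to\R$ so that $f(h(x,y))=f'(x)+f''(y)$ along a path of five edges. Each side of this equation has equal sums over the two matchings, so it holds on the sixth edge too. Summing over all blocks, we see that the linear form is a function of $x$ plus a function of $y$.
\end{proof}

We will reduce to the following version of the dag-like communication protocols of~\cite{Raz95,Sok}. A \emph{rectangle} is a set $A\times B$ with $A,B\subseteq\F_3^E$.

\begin{df}[Rectangle derivation]
A rectangle is \emph{initial} if there is a vertex $v$ such that $\prod_{e\ni v}(\eta_e-\xi_e)\ne c_v$ for all admissible pairs $(\xi,\eta)$ in it. A \emph{derivation} of a rectangle is a sequence of rectangles ending with it, each of which is initial or contained in the union of two earlier ones.
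\end{df}

In particular, a rectangle with no admissible pair is initial. The function $\alpha$ in Lemma~\ref{lem:split} may take too many values for a direct reduction. We use two of the three blocks on each edge to round it.

\begin{lem}[Rounding]\label{lem:round}
Let $0<\gamma<1$ satisfy $(100/\gamma)^\gamma\le2$, and put $K=\lceil(100/\gamma)^{\gamma m}\rceil$. Suppose that $\cX_\Gamma$ has a semantic refutation of length $S\le\frac14(4/3)^{\gamma m/2}$. Then for some $\Xi\subseteq\F_3^E$ with $|\Xi|\ge3^m/2$, the rectangle $\Xi\times\F_3^E$ has a derivation of length at most $4K^3S$.
\end{lem}

\begin{proof}
Let $\alpha_t,\beta_t$ be the functions of Lemma~\ref{lem:split} for line $t$, with $\alpha_S=1$ and $\beta_S=0$. For each $t$, list $\F_3^{E\times\{1,2,3\}}$ in non-decreasing order of $\alpha_t$, and cut the list into $K$ intervals, each of density at most $2/K$. We call them the \emph{$t$-cells}.

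\emph{A random restriction.} For each edge $e$ choose $s_e\in\{1,2,3\}$, and choose $w_{e,s}\in\F_3$ for the two indices $s\ne s_e$, all uniformly and independently. For $\xi,\eta\in\F_3^E$ and $u\in\{\pm1\}^E$ define
\[
x(\xi,u)_{e,s}=\begin{cases}\xi_e&\text{if }s=s_e,\\ w_{e,s}-u_e&\text{otherwise,}\end{cases}
\qquad
y(\eta)_{e,s}=\begin{cases}\eta_e&\text{if }s=s_e,\\ w_{e,s}&\text{otherwise.}\end{cases}
\]
If $(\xi,\eta)$ is admissible, so is $(x(\xi,u),y(\eta))$. Since $u_e^2=1$, condition~\eqref{eq:sat} for this pair reads $\prod_{e\ni v}(\eta_e-\xi_e)=c_v$, whatever $u$ is.

Choose also $\xi,u,u'$ uniformly and independently, and put $x=x(\xi,u)$ and $x'=x(\xi,u')$. Given $(s_e)$, $u$ and $u'$, the vector $x$ is uniform and $x'-x$ is fixed. So $x$ is uniform and independent of $x'-x$. Let $\omega=\exp(2\pi i/3)$. For $\lambda=(\lambda_e)_{e\in E}$ with $\lambda_e\in\F_3^3$,
\[
\Ex\,\omega^{\lambda\cdot(x'-x)}=\prod_e\rho(\lambda_e),\qquad
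\rho(\lambda_e)=\frac13\sum_{s<s'}\cos^2\frac{2\pi(\lambda_{e,s}+\lambda_{e,s'})}{3}.
\]
If $\lambda_e\ne0$, then one of the three sums $\lambda_{e,s}+\lambda_{e,s'}$ is non-zero, and $0\le\rho(\lambda_e)\le3/4$. The number of $\lambda$ with at most $\gamma m$ non-zero components $\lambda_e$ is $\sum_{j\le\gamma m}\binom mj26^j\le(75/\gamma)^{\gamma m}$. For a cell $J$ of density $\mu$, Parseval's identity therefore gives
\[
\Pr[x,x'\in J]=\sum_\lambda|\widehat{1_J}(\lambda)|^2\prod_e\rho(\lambda_e)\le(75/\gamma)^{\gamma m}\mu^2+(3/4)^{\gamma m}\mu.
\]
Summing over the $t$-cells, we find that $x$ and $x'$ lie in the same $t$-cell with probability at most $\kappa=3(3/4)^{\gamma m}$.

Let $\pi_t(\xi)$ be the maximum of $\Pr_u[x(\xi,u)\in J]$ over the $t$-cells $J$. Then $\Ex\,\pi_t(\xi)^2\le\kappa$, and so $\Ex\sum_t\pi_t(\xi)\le S\sqrt\kappa\le1/2$. By Markov's inequality we can fix $(s_e)$ and $(w_{e,s})$ so that the set $\Xi=\{\xi:\sum_t\pi_t(\xi)<1\}$ has density at least $1/2$.

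\emph{The rounded functions.} Fix $\xi\in\Xi$ and put $U_0=\{\pm1\}^E$. For $t=1,\ldots,S$, let $J$ be the last $t$-cell that contains $x(\xi,u)$ for some $u\in U_{t-1}$, and set
\[
\bar\alpha_t(\xi)=\min_{x\in J}\alpha_t(x),\qquad U_t=\{u\in U_{t-1}:x(\xi,u)\notin J\}.
\]
Step $t$ removes at most a fraction $\pi_t(\xi)$ of $U_0$, so no $U_t$ is empty. By construction,
\begin{equation}\label{eq:round}
\alpha_t(x(\xi,u))\ge\bar\alpha_t(\xi)\ \text{ for some }u\in U_{t-1},\qquad
\alpha_t(x(\xi,u))\le\bar\alpha_t(\xi)\ \text{ for all }u\in U_t.
\end{equation}
The function $\bar\alpha_t$ takes at most $K$ values. Hence
\[
\Sigma_t=\{(\xi,\eta)\in\Xi\times\F_3^E:\ \bar\alpha_t(\xi)>\beta_t(y(\eta))\}
\]
is a union of at most $K$ rectangles, one for each value. The set $\Sigma_S$ is the single rectangle $\Xi\times\F_3^E$.

\emph{The derivation.} Let $(\xi,\eta)\in\Sigma_t$ be admissible. By~\eqref{eq:round}, for some $u\in U_{t-1}$ the assignment $h(x(\xi,u),y(\eta))$ falsifies line $t$. If this line is local to the constraint at $v$, then the assignment violates that constraint. So in this case the rectangles of $\Sigma_t$ are initial.

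Otherwise line $t$ follows from lines $i,j<t$, and the assignment falsifies one of them, say line $i$. As $u\in U_i$, we get $\bar\alpha_i(\xi)\ge\alpha_i(x(\xi,u))>\beta_i(y(\eta))$. Thus every admissible pair of $\Sigma_t$ lies in $\Sigma_i\cup\Sigma_j$. Take a rectangle $A\times B$ of $\Sigma_t$, and divide $A$ into at most $K^2$ parts on which $\bar\alpha_i$ and $\bar\alpha_j$ are constant. For a part $A'$, the set $(A'\times B)\cap(\Sigma_i\cup\Sigma_j)$ is a rectangle, covered by one rectangle of $\Sigma_i$ and one of $\Sigma_j$. The rest of $A'\times B$ is a rectangle without admissible pairs. So $A'\times B$ is derived in three steps. Joining the parts one at a time, we derive $A\times B$ in at most $4K^2$ steps.
\end{proof}

\subsection{The deficiency of a rectangle}\label{sec:def}

From now until the end of Section~\ref{sec:lower}, all functions and vector spaces are over $\F_3$. Let $\cP_j$ be the space of functions on $\F_3^E$ given by polynomials of degree at most $j$. Let $d$ be the largest even number with $d+3\le\varepsilon|V|/8$. Then $d=\Theta(m)$.

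The next lemma is the polynomial calculus degree bound of Buss, Grigoriev, Impagliazzo and Pitassi~\cite{BGIP}, in the form that we need.

\begin{lem}\label{lem:ideal}
There is a subspace $\cI\subseteq\cP_d$ such that
\begin{enumerate}
\item $1\notin\cI$;
\item if $q\in\cI\cap\cP_{d-1}$, then $z_eq\in\cI$ for every coordinate function $z_e$;
\item if $A\times B$ is initial and $q\in\cP_d$ is supported in the difference set $B-A$, then $q\in\cI$.
\end{enumerate}
\end{lem}

\begin{proof}
For sets $T,T'\subseteq E$ of size at most $d+3$, write $T\sim T'$ if $T\triangle T'=\partial U$ for some $U$ with $|U|\le|V|/2$. By~\eqref{eq:exp}, in fact $|U|\le|V|/4$. As $\Gamma$ is connected, $U$ is unique, and we put $c(T,T')=\prod_{v\in U}c_v$. The symmetric difference of two such sets $U$ has size at most $|V|/2$. Hence $\sim$ is an equivalence relation, and $c(T,T'')=c(T,T')c(T',T'')$ within a class.

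The monomials $z_T=\prod_{e\in T}z_e$ form a basis of the functions on $\{\pm1\}^E$. Let $\cJ$ be the span of the binomials $z_T-c(T,T')z_{T'}$ with $T\sim T'$. Every element $\sum_Tq_Tz_T$ of $\cJ$ satisfies $\sum_{T\sim T'}c(T,T')q_T=0$ for each $T'$, since the binomials do. It follows that $1\notin\cJ$. It also follows, by choosing one $T'$ with $q_{T'}\ne0$ in each class that has one, that every element of $\cJ$ is a combination of binomials formed from its own monomials.

Let $\cI$ consist of the $q\in\cP_d$ whose restriction to $\{\pm1\}^E$ lies in $\cJ$. The first property is clear. The second holds because $z_e$ times one of our binomials of degree less than $d$ is again such a binomial. For the third, let $v$ be the vertex given by the initial rectangle, and write $q=\sum_{|T|\le d}q_Tz_T$ on $\{\pm1\}^E$. There $q$ vanishes unless $z_{\partial\{v\}}=-c_v$. Therefore
\[
2q=q-c_vz_{\partial\{v\}}q=\sum_Tq_T\,(z_T-c_vz_{T\triangle\partial\{v\}})\in\cJ.\qedhere
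\]
\end{proof}

Put
\[
\cQ=\cP_{m+d/2},\qquad\cQ^-=\cP_{m+d/2-1},\qquad r=3^m\exp\Big(-\frac{d^2}{8m}\Big).
\]
The monomials with exponents in $\{0,1,2\}$ form a basis of all functions on $\F_3^E$, and their average degree is $m$. By Hoeffding's inequality, $\cQ^-$ and $\cQ$ have codimension at most $r$. For functions $f,g$ define
\[
(f\star g)(z)=\sum_{x\in\F_3^E}f(x)g(x+z).
\]
A monomial of $f(x)g(x+z)$ contributes to this sum only if it has degree at least two in every $x_e$. So $\deg(f\star g)\le\deg f+\deg g-2m$. In particular, $f\star g\in\cP_d$ for $f,g\in\cQ$, and $f\star g\in\cP_{d-2}$ for $f,g\in\cQ^-$. Writing $x_ef$ for the product of $f$ with the $e$-th coordinate function, we also have
\begin{equation}\label{eq:leibniz}
f\star(x_eg)-(x_ef)\star g=z_e\,(f\star g).
\end{equation}

\begin{df}[Deficiency]
A \emph{witness} for $(A,B)$ is a pair of subspaces $\cU,\cW\subseteq\cQ$ such that the functions in $\cU$ are supported in $A$, those in $\cW$ are supported in $B$, and $f\star g\in\cI$ for all $f\in\cU$ and $g\in\cW$. The \emph{deficiency} $\defi(A,B)$ is the minimum of
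\[
(|A|-\dim\cU)+(|B|-\dim\cW)
\]
over all witnesses.
\end{df}

This quantity is a relative of Razborov's rank measure~\cite{Raz90}, which Pitassi and Robere~\cite{PR} connected to algebraic proofs.

\begin{lem}[Properties of deficiency]\label{lem:def}\leavevmode
\begin{enumerate}
\item If $A'\subseteq A$ and $B'\subseteq B$, then $\defi(A',B')\le\defi(A,B)$.
\item If $A\subseteq A_1\cup A_2$ and $B\subseteq B_1\cap B_2$, or if $A\subseteq A_1\cap A_2$ and $B\subseteq B_1\cup B_2$, then $\defi(A,B)\le\defi(A_1,B_1)+\defi(A_2,B_2)$.
\item If $A\times B$ is initial, then $\defi(A,B)\le2r$.
\item For all $A$ and $B$, $\defi(A,B)\ge|A|+|B|-3^m$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) In a witness, keep only the functions supported in $A'$ and $B'$. The dimensions drop by at most $|A\setminus A'|$ and $|B\setminus B'|$.

(2) In the first case, take optimal witnesses $(\cU_1,\cW_1)$ for $(A\cap A_1,B)$ and $(\cU_2,\cW_2)$ for $(A\setminus A_1,B)$. The witness $(\cU_1\oplus\cU_2,\cW_1\cap\cW_2)$ shows that $\defi(A,B)\le\defi(A\cap A_1,B)+\defi(A\setminus A_1,B)$. Now apply~(1). The second case is symmetric.

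(3) Take all functions in $\cQ$ supported in $A$, and all those supported in $B$. Each $f\star g$ is supported in $B-A$, so it lies in $\cI$ by Lemma~\ref{lem:ideal}.

(4) Since $1\notin\cI$, there is a function $\psi$ with $\sum_z\psi(z)=1$ and $\sum_z\psi(z)q(z)=0$ for all $q\in\cI$. Let $\Psi=\sum_z\psi(z)\tau_z$, where $(\tau_zg)(x)=g(x+z)$. The translations commute and the characteristic is three, so $\Psi^3=\sum_z\psi(z)^3\tau_{3z}$ is the identity. Hence the bilinear form
\[
(f,g)\mapsto\sum_xf(x)(\Psi g)(x)=\sum_z\psi(z)(f\star g)(z)
\]
is non-degenerate. It vanishes on $\cU\times\cW$ for every witness, and so $\dim\cU+\dim\cW\le3^m$.
\end{proof}

\subsection{A removal lemma}\label{sec:removal}

Lemma~\ref{lem:def} allows the deficiency to double at every step of a derivation. We now show that it can be halved again by deleting a few rows and columns. The statement is modelled on the arithmetic removal lemma of Fox and Lov\'asz~\cite{FL}, though the proof is different.

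For a space $\cU$ of functions on $\F_3^E$, put $\delta_e(\cU)=\dim(\cU+x_e\cU)-\dim\cU$. If all these numbers vanish, then $\cU$ is closed under multiplication by every function, so it is the space of all functions supported in some set. We need an approximate version of this fact; see~\cite{KP} for related results on almost invariant subspaces.

\begin{lem}[Almost invariant subspaces]\label{lem:stable}
Let $\cU$ be a space of functions supported in $A$. There is a set $A'\subseteq A$ with $|A'|=\dim\cU$ such that the functions of $\cU$ supported in $A'$ form a subspace of codimension at most $2\sum_e\delta_e(\cU)$ in $\cU$.
\end{lem}

\begin{proof}
Fix $e$ and order $\F_3$ as $0<1<2$. For $t\in\{0,1,2\}$, let $\chi_t$ be the indicator function of $x_e=t$, and let $\cU_t$ consist of the functions of $\cU$ that vanish wherever $x_e<t$. Put $\cU_3=0$ and
\[
\gr_e\cU=\chi_0\cU_0\oplus\chi_1\cU_1\oplus\chi_2\cU_2.
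\]
Multiplication by $\chi_t$ on $\cU_t$ has kernel $\cU_{t+1}$, so $\dim\gr_e\cU=\dim\cU$. The space $\gr_e\cU$ is supported in $A$ and invariant under $x_e$. The operation $\gr_e$ preserves inclusions, and $x_{e'}\gr_e\cU\subseteq\gr_e(x_{e'}\cU)$ for every $e'$. Hence $\gr_e\cU+x_{e'}\gr_e\cU\subseteq\gr_e(\cU+x_{e'}\cU)$, which gives
\begin{equation}\label{eq:gr}
\delta_{e'}(\gr_e\cU)\le\delta_{e'}(\cU)\qquad\text{for all }e'.
\end{equation}

The space $\cU'=\{f\in\cU:x_ef\in\cU\}$ has codimension $\delta_e(\cU)$ in $\cU$. The space $\cU''=\{f\in\cU':x_ef\in\cU'\}$ is the kernel of a linear map $\cU'\to\cU/\cU'$, so it has codimension at most $2\delta_e(\cU)$ in $\cU$. It is invariant under $x_e$, because $x_e^3=x_e$. Each $\chi_t$ is a polynomial in $x_e$, so $\cU''=\gr_e\cU''\subseteq\gr_e\cU$. Thus $\cU\cap\gr_e\cU$ has codimension at most $2\delta_e(\cU)$ in $\cU$.

Now apply the operations $\gr_e$ for all $e$, one after another. By~\eqref{eq:gr}, the final space is invariant under every $x_e$. So it consists of all functions supported in a set $A'\subseteq A$, and $|A'|=\dim\cU$. The codimensions of the individual steps add up to at most $2\sum_e\delta_e(\cU)$, again by~\eqref{eq:gr}.
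\end{proof}

\begin{lem}[Removal]\label{lem:removal}
Let $\theta=400m^2r$. If $\defi(A,B)\le2\theta$, then there are $A'\subseteq A$ and $B'\subseteq B$ with
\[
|A\setminus A'|+|B\setminus B'|\le3\theta\qquad\text{and}\qquad\defi(A',B')\le\theta.
\]
\end{lem}

\begin{proof}
For a witness $(\cU,\cW)$ for $(A,B)$, put $s=\theta+|A|-\dim\cU$ and $t=\theta+|B|-\dim\cW$. Both numbers are at least $\theta$. Choose a witness that minimizes the product $st$. Some witness has $s+t\le4\theta$, so ours has $st\le4\theta^2$. From $(s-\theta)(t-\theta)\ge0$ we get $s+t\le5\theta$, and hence $s,t\le4\theta$.

We show that $\cU$ and $\cW$ are almost invariant. Fix $e$ and put
\[
\cU^-=\cU\cap\cQ^-,\qquad\cU^+=\cU+x_e\cU^-,\qquad\cU^\circ=\{f\in\cU^-:x_ef\in\cU\}.
\]
Let $a=\dim\cU^+-\dim\cU=\dim\cU^--\dim\cU^\circ$. Since $\cU^-$ has codimension at most $r$ in $\cU$,
\[
\dim\cU^\circ\ge\dim\cU-a-r\qquad\text{and}\qquad\delta_e(\cU)\le a+r.
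\]
Define $\cW^-,\cW^+,\cW^\circ$ and $b$ from $\cW$ in the same way.

The pair $(\cU^+,\cW^\circ)$ is a witness. Indeed, $\cU^+$ lies in $\cQ$ and is supported in $A$. For $f\in\cU^-$ and $g\in\cW^\circ$ we have $f\star(x_eg)\in\cI$ and $f\star g\in\cI\cap\cP_{d-2}$. So $(x_ef)\star g\in\cI$, by~\eqref{eq:leibniz} and Lemma~\ref{lem:ideal}. In the same way $(\cU^\circ,\cW^+)$ is a witness. By minimality,
\[
(s-a)(t+b+r)\ge st\qquad\text{and}\qquad(s+a+r)(t-b)\ge st.
\]
All four factors on the left are positive. We multiply the two inequalities and use $(s-a)(s+a+r)\le s^2+rs-a^2$, together with the same bound for $t$ and $b$. This gives
\[
1\le\Big(1+\frac rs-\frac{a^2}{s^2}\Big)\Big(1+\frac rt-\frac{b^2}{t^2}\Big)\le\exp\Big(\frac{2r}\theta-\frac{a^2+b^2}{16\theta^2}\Big).
\]
Hence $a^2+b^2\le32r\theta$, and so $a+b\le8\sqrt{r\theta}$. Therefore $\delta_e(\cU)+\delta_e(\cW)\le a+b+2r\le10\sqrt{r\theta}$.

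Apply Lemma~\ref{lem:stable} to $\cU$ and $\cW$ to obtain $A'$ and $B'$. The number of deleted points is $s+t-2\theta\le3\theta$. The functions of $\cU$ supported in $A'$ and those of $\cW$ supported in $B'$ form a witness, which shows that $\defi(A',B')\le20m\sqrt{r\theta}=\theta$.
\end{proof}

\begin{thm}[Rectangle Lower Bound]\label{thm:rect}
If $|\Xi|\ge3^m/2$, then every derivation of $\Xi\times\F_3^E$ has length at least
\[
\frac{1}{3200m^2}\exp\Big(\frac{d^2}{8m}\Big)=2^{\Omega(m)}.
\]
\end{thm}

\begin{proof}
Let $A_t\times B_t$, $t=1,\ldots,L$, be a derivation. Suppose that $A_t\times B_t$ is not initial. Then it is non-empty and covered by two earlier rectangles. We claim that, for some $i,j<t$,
\begin{equation}\label{eq:gate}
A_t\subseteq A_i\cup A_j,\ B_t\subseteq B_i\cap B_j\qquad\text{or}\qquad A_t\subseteq A_i\cap A_j,\ B_t\subseteq B_i\cup B_j.
\end{equation}
If one rectangle suffices for the cover, take $i=j$. Otherwise let $i,j$ be the two indices. The inclusions in the unions are clear. If the first alternative fails, then, say, $B_t\not\subseteq B_i$. A column outside $B_i$ shows that $A_t\subseteq A_j$. Then $B_t\not\subseteq B_j$, and in the same way $A_t\subseteq A_i$. This proves the claim.

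We go through the derivation and maintain sets $A^*,B^*$, initially both $\F_3^E$, such that
\[
\defi(A_t\cap A^*,B_t\cap B^*)\le\theta
\]
for all $t$ treated so far. By Lemma~\ref{lem:def}(1), shrinking $A^*$ and $B^*$ preserves these inequalities. For an initial rectangle the inequality holds by Lemma~\ref{lem:def}(3). For any other rectangle, \eqref{eq:gate} and Lemma~\ref{lem:def}(2) give the bound $2\theta$. Lemma~\ref{lem:removal} then restores the bound $\theta$, at the cost of deleting at most $3\theta$ points from $A^*$ and $B^*$ in total.

At the end, Lemma~\ref{lem:def}(4) gives
\[
\theta\ge\defi(\Xi\cap A^*,B^*)\ge3^m/2-3\theta L.
\]
Hence $L\ge3^m/(8\theta)$, which is the stated bound.
\end{proof}

\subsection{Mal'tsev Lower Bound}

\begin{thm}[Mal'tsev Lower Bound]\label{thm:lower}
Let $G$ be a finite group with a non-abelian Sylow $2$-subgroup, for example the dihedral or the quaternion group of order eight. Then $\cA_G$ is a Mal'tsev template with universe $G$, the instances $\cX_\Gamma$ are unsatisfiable, and every semantic refutation of $\cX_\Gamma$ has length $2^{\Omega(N)}$, where $N$ is the size of $\cX_\Gamma$. In particular, this holds for every cutting planes refutation of $\CNF(\cX_\Gamma,\cA_G)$.
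\end{thm}

\begin{proof}
The first two claims were checked in Section~\ref{sec:template}. Let $c>0$ be such that the bound of Theorem~\ref{thm:rect} is at least $2^{cm}$ for large $m$. Choose $\gamma$ in Lemma~\ref{lem:round} so small that $4K^3\le2^{cm/2}$ for large $m$. If $S$ is the length of a semantic refutation, then either $S>\frac14(4/3)^{\gamma m/2}$, or the lemma applies and $4K^3S\ge2^{cm}$. In both cases $S=2^{\Omega(m)}$, and $m=\Theta(N)$.
\end{proof}

\begin{rem}
The theorem concerns the standard encoding, and it permits any additional axioms that are valid for a single constraint. It does not permit additional atoms. With an atom for the value of $\varphi$ on each block, $\cX_\Gamma$ would reduce to a Tseitin formula, which has a quasi-polynomial refutation~\cite{DT}.
\end{rem}

\section{Simulation of the singleton algorithm in cutting planes}\label{sec:upper}

In this section, derivations use the ordinary rules of cutting planes. We write $P$ for a set of integer inequalities in $\nu$ atoms that contains the box inequalities. By Farkas' lemma and Carath\'eodory's theorem, an integer inequality that follows from $P$ over the reals has a derivation of length $O(\nu)$.

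\subsection{Reasoning by cases}

The first half of the next proof is the classical lifting of cuts from a face~\cite[Chapter 23]{Sch}, which is also the basic step in~\cite{DT,FGI}. The second half treats large coefficients one bit at a time.

\begin{lem}[Discharging a hypothesis]\label{lem:deduction}
Let $\ell\le b$ be an integer inequality whose numbers have at most $\beta$ bits. If $P\cup\{\ell\le b\}$ has a refutation of length $s$, then $\ell\ge b+1$ has a derivation from $P$ of length $(\beta+\nu)^{O(1)}s$.
\end{lem}

\begin{proof}
Suppose first that $g\ge c$ has been derived, for an integer affine form $g$ and an integer $c$, and that $P\cup\{g\le c\}$ has a refutation of length $s'$. Then $g\ge c+1$ can be derived in $O(s')$ steps. Replace each line $f\ge d$ of the refutation by $f+T(g-c)\ge d$, for a suitable integer $T\ge0$. For members of $P$ take $T=0$. For the hypothesis $-g\ge-c$ take $T=1$, which gives $0\ge0$. In a linear combination, combine the values of $T$. Before a division by $k$, add a multiple of $g-c\ge0$ so that $k$ divides $T$. The last line becomes $T(g-c)\ge1$, where we may assume $T\ge1$, and we divide it by $T$. We call this procedure a \emph{face step}.

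After changing $b$, we may write $\ell=\sum_{i\le\nu}c_iq_i$, where $c_i\ge0$ and each $q_i$ is $p_i$ or $1-p_i$. Put
\[
\ell_j=\sum_i\lfloor c_i/2^j\rfloor q_i,\qquad b_j=\lfloor(b+\nu)/2^j\rfloor-\nu,
\]
so that $\ell_0=\ell$ and $b_0=b$. The box inequalities imply
\[
\ell_j\ge2\ell_{j+1}\qquad\text{and}\qquad\ell\le2^j\ell_j+(2^j-1)\nu.
\]
By the second inequality, $\ell_j\le b_j$ implies $\ell\le b$. So for every $c\le b_j$, the set $P\cup\{\ell_j\le c\}$ has a refutation of length $s+O(\nu)$.

We derive $\ell_j\ge b_j+1$ by downward induction on $j$. For some $j=O(\beta+\log\nu)$ we have $\ell_j=0$ and $b_j<0$, and the inequality is trivial. From $\ell_{j+1}\ge b_{j+1}+1$ we obtain $\ell_j\ge2b_{j+1}+2\ge b_j+1-\nu$. At most $\nu$ face steps then give $\ell_j\ge b_j+1$.
\end{proof}

The lemma lets us argue by cases. Divide the integers into $k$ intervals, and suppose that for each interval, $P$ together with the hypothesis that $\ell$ lies in it has a refutation of length $s$. Applying the lemma to the intervals from left to right, we obtain a refutation of $P$ of length
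\begin{equation}\label{eq:cases}
k\,(\beta+\nu)^{O(1)}s,
\end{equation}
where $\beta$ also bounds the number of bits of the endpoints.

\subsection{Small Domain Upper Bound}

Fix a template $\cA$ and an instance $\cX$ of size $N$, so that $\nu=O(N)$. Given domains $D_v$, let $P$ consist of the axioms of $\CNF(\cX,\cA)$ and the inequalities $p_{v,a}\le0$ for $a\notin D_v$. We use the notation of Section~\ref{sec:singl}. The halving argument below follows the refutations of linear equations in~\cite{BFI,DT,FGI}.

\begin{lem}[Simulation of BLP+AIP]\label{lem:blpaip}
If BLP+AIP rejects, then $P$ has a refutation of length $N^{O(\log N)}$.
\end{lem}

\begin{proof}
All hypotheses below have numbers with $N^{O(1)}$ bits, so discharging one costs a factor $N^{O(1)}$. A constraint $C$ involves $O(1)$ atoms. To derive an inequality in these atoms that holds on $T_C$, we assume its negation and distinguish the values of the atoms one after another. Each resulting case has no real solution, so this takes $N^{O(1)}$ steps. In this way we derive the $O(1)$ inequalities that define the convex hull of $T_C$, for every $C$.

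If these inequalities have no real solution, we are done. Otherwise, let $t\in T_C\setminus T'_C$. The negation of the clause that excludes $t$ forces $p|_C=t$, which contradicts the derived inequalities over the reals. By Lemma~\ref{lem:deduction} we can derive this clause. We add all such clauses to $P$.

The integer system of the test has no solution. Its equations are
\[
\lambda_{v,a}-\sum_{t\in T'_C,\ t(v)=a}\lambda_{C,t}=0\quad(v\text{ in }C,\ a\in A),\qquad\sum_{t\in T'_C}\lambda_{C,t}=1.
\]
By the integer Farkas lemma~\cite[Corollary 4.1a and Chapter 5]{Sch}, some rational combination of these equations has integer coefficients and a non-integer right-hand side. Its multipliers $y_{C,v,a}$ and $y_C$ can be chosen with a common denominator $M$ of $N^{O(1)}$ bits. Subtracting integers, we may take them in $[0,1)$. For a set $\mathcal C$ of constraints, put
\[
L_{\mathcal C}=\sum_{C\in\mathcal C}\Big(\sum_{v,a}y_{C,v,a}\,p_{v,a}-y_C\Big).
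\]
Then $L_{\{C\}}$ is an integer on $T'_C$. For the set of all constraints, $L_{\mathcal C}$ has integer coefficients and a non-integer constant term. On the box, every $|L_{\mathcal C}|$ is $O(N)$.

For an integer $j$, let $\mathrm{Gap}(\mathcal C,j)$ be the pair of integer inequalities
\[
Mj+1\le ML_{\mathcal C}\le M(j+1)-1.
\]
We show by induction that $P\cup\mathrm{Gap}(\mathcal C,j)$ has a refutation of length $N^{O(1+\log|\mathcal C|)}$ for every non-empty $\mathcal C$. We may assume $|j|=O(N)$, since otherwise there is no real solution. If $\mathcal C=\{C\}$, we distinguish the values of the atoms of $C$. Each case either violates an inequality of $P$ or makes $L_{\{C\}}$ an integer.

Otherwise split $\mathcal C$ into halves $\mathcal C_1,\mathcal C_2$, and distinguish $O(N)$ cases for the value of $ML_{\mathcal C_1}$. The two unbounded cases contradict the box inequalities. Each remaining case is either $\mathrm{Gap}(\mathcal C_1,i)$ or $L_{\mathcal C_1}=i$, for an integer $i$. The latter implies $\mathrm{Gap}(\mathcal C_2,j-i)$. So the induction hypothesis applies in each of them, and by~\eqref{eq:cases} one level of the recursion costs a factor $N^{O(1)}$.

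Finally, let $\mathcal C$ be the set of all constraints, and distinguish the $O(N)$ integer values of the linear part of $L_{\mathcal C}$. Each of them implies some $\mathrm{Gap}(\mathcal C,j)$.
\end{proof}

\begin{thm}[Small Domain Upper Bound]\label{thm:upper}
Fix a template $\cA$. If the singleton algorithm rejects an instance $\cX$ of size $N$, then $\CNF(\cX,\cA)$ has a cutting planes refutation of length $N^{O(\log N)}$. In particular, if $\cA$ has at most seven elements and a weak near-unanimity polymorphism, then every unsatisfiable instance has such a refutation.
\end{thm}

\begin{proof}
We derive $p_{v,a}\le0$ each time the algorithm deletes $a$ from $D_v$. The hypothesis $p_{v,a}\ge1$ yields $p_{v,b}\le0$ for all $b\ne a$. Together with the inequalities derived earlier, this is refuted by Lemma~\ref{lem:blpaip}, and Lemma~\ref{lem:deduction} discharges the hypothesis. There are at most $|A|N$ deletions, and the lengths of their derivations add up. An empty domain contradicts the clause $\bigvee_ap_{v,a}$. The last claim follows from Theorem~\ref{thm:zhuk}.
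\end{proof}

\subsection{Consequences for branch-and-bound and for $2$-groups}

\begin{cor}\label{cor:bb}
For $G$ as in Theorem~\ref{thm:lower}, every branch-and-bound refutation of $\CNF(\cX_\Gamma,\cA_G)$ with general disjunctions has size $2^{\Omega(N/\log N)}$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:recompile}, a refutation of size $S$ gives one of size $S'=O(NS)$ whose numbers have $N^{O(1)}$ bits. We translate it into cutting planes from the leaves upwards. A leaf takes $O(N)$ lines. At an inner node, we apply Lemma~\ref{lem:deduction} to the subtree with fewer leaves. This derives the label of the other edge, and we continue with the other subtree. A leaf lies in the smaller subtree at most $\log_2S'$ times, so the total length is $S'N^{O(1+\log S')}$. By Theorem~\ref{thm:lower}, $\log S'=\Omega(N/\log N)$.
\end{proof}

\begin{cor}[Dichotomy for $2$-groups]
Let $G$ be a finite $2$-group. If $G$ is abelian, then for every coset template over $G$, all unsatisfiable instances have cutting planes refutations of length $N^{O(\log N)}$. Otherwise some coset template over $G$ has instances that require length $2^{\Omega(N)}$.
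\end{cor}

\begin{proof}
Let $G$ be abelian and written additively. Cosets are closed under integer combinations with weights of sum $1$. So an integer vector $\lambda$ accepted by BLP+AIP gives the solution $v\mapsto\sum_a\lambda_{v,a}\,a$. Thus BLP+AIP rejects all unsatisfiable instances, and Lemma~\ref{lem:blpaip} applies. The non-abelian case is Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusion}

In the standard encoding, cutting planes certifies all tractable CSPs on at most seven elements in quasi-polynomial length, and it needs length $2^{\Omega(N)}$ for a Mal'tsev CSP on eight elements. So extended Frege cannot be replaced by cutting planes or by branch-and-bound in Gaysin's upper bound, even if quasi-polynomial size is allowed.

We do not classify the easy templates on larger domains. Our results suggest the following question. If the singleton algorithm does not solve $\CSP(\cA)$, is there always a template that is preserved by the polymorphisms of $\cA$ and requires exponential refutations?

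The relations of our eight-element template have arity $54$, and we do not know the least arity for which such a template exists. It also remains open whether some Mal'tsev CSP is exponentially hard for cutting planes when the encoding has an additional atom for every satisfying tuple of every constraint.

\end{document}
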